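# The Optimal Margin of Multi-Vector Encodings for Text Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-vector encoders store $m$ vectors per document and score a query by its largest inner product with any of them. Luan et al. (2021) proved that splitting documents in this way does not decrease the normalized margin, provided the query is aligned with one of several orthogonal segments. We remove the alignment assumption and determine how much the margin can increase. For Boolean retrieval with $Q$-term queries, $L$-term documents and a large vocabulary, the best normalized margin is

$$\Theta\left(\min\left\{\frac1Q,\ \frac{m^{1/(2Q)}}{\sqrt{QL}}\right\}\right),$$

with absolute constants. Overlapping segments attain this value, and no encoder exceeds it, whatever its dimension or functional form. For the score gap between vectors of bounded norm, the same formula holds once the vocabulary has $L^2/Q$ terms. For late interaction with a fixed number $n$ of query vectors, the optimal exponent of $m$ is $1/(2\lceil Q/n\rceil)$.

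## 1 Introduction

A dense retriever has to notice when one document matches one more query term than another. In a single vector, that difference becomes harder to detect as documents get longer. Luan et al. (2021) measured it by the *normalized margin*, and showed that a margin of $\epsilon$ survives random projection to about $\epsilon^{-2}$ dimensions.

They also proposed keeping $m$ vectors per document. Their Theorem 1 concerns documents split into orthogonal segments, with one segment carrying the whole score of the better document. It states that the margin within that segment is at least the original margin. This leaves three questions open. What happens when the query terms fall in different segments? How large is the gain? Could a learned, nonlinear encoder gain more? Later work has found optimal single-vector margins (Bangachev et al., 2026) and separated multi-vector from single-vector dimension (Jayaram, 2026; Agarwal et al., 2026). To our knowledge, the optimal margin as a function of $m$ has not been determined.

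We first construct overlapping segments that reproduce any non-negative bag-of-words score exactly, for every query with at most $Q$ terms. On long documents they improve the worst-case Boolean margin by a factor of order $m^{1/(2Q)}$.

Our main result is that this is optimal among all encoders, up to an absolute constant, simultaneously in $m$, $Q$ and the document length. The same exponent governs the number of bits needed per vector.

Finally, we allow several query vectors, as in ColBERT (Khattab and Zaharia, 2020), and find the exact exponent for that model too. All results are worst-case guarantees, and we report no experiments.

## 2 Analyzing multi-vector fidelity

Queries and documents are non-negative vectors in $\mathbb R^v$, where $v$ is the vocabulary size, and the target score is $\langle q,d\rangle$. A **triple** $(q,d_1,d_2)$ always satisfies $\langle q,d_1\rangle>\langle q,d_2\rangle$. We write $[N]=\{1,\dots,N\}$.

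An **$m$-vector encoder** assigns a vector $f(q)$ to each query and vectors $g_1(d),\dots,g_m(d)$ to each document. Its score is

$$\psi(q,d)=\max_j\langle f(q),g_j(d)\rangle .$$

The maps are arbitrary and may use any finite dimension. Following Luan et al., let

$$\mu(x,y_1,y_2)=\frac{\langle x,y_1-y_2\rangle}{\|x\|\,\|y_1-y_2\|},$$

which we take to be zero if the denominator vanishes.

**Definition 2.1.** The **normalized margin** of an encoder on a triple is

$$\max_i\min_j\ \mu\big(f(q),g_i(d_1),g_j(d_2)\big).$$

If all encoded vectors have norm at most one, its **score margin** on the triple is $\psi(q,d_1)-\psi(q,d_2)$.

The theorem of Luan et al. compares two segments with the same index. We minimize over $j$ because any vector of $d_2$ can cause a ranking error after compression.

### 2.1 Overlapping segments

A **segment** of $d$ is obtained by setting some of its coordinates to zero. We deal the terms of $d$ into buckets of similar weight and keep the union of every $Q$ buckets. Each query is then aligned with some segment.

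**Lemma 1.** *Let $m,Q\ge1$, and let $H(d)$ be the sum of the $Q$ largest squared entries of $d$. Every non-negative $d$ has segments $d^{(1)},\dots,d^{(m)}$ with*

$$\|d^{(i)}\|^2\le\sigma(d)^2:=H(d)+6m^{-1/Q}\|d\|^2$$

*such that $\max_i\langle q,d^{(i)}\rangle=\langle q,d\rangle$ for every non-negative $q$ with at most $Q$ nonzero entries. On any triple with such a query, the encoder $f(q)=q$, $g_i(d)=d^{(i)}$ has normalized margin at least*

$$\frac{\langle q,d_1-d_2\rangle}{\|q\|\sqrt{\sigma(d_1)^2+\sigma(d_2)^2}}. \tag{1}$$

See §A.1 for the proof. The lemma covers TF-IDF and BM25 with non-negative term weights.

*Remark.* A randomized variant gives a direct comparison with the earlier theorem. Assign each vocabulary term independently and uniformly to one of the $N$ buckets of §A.1, with the same assignment for all documents. Given $q$, choose $Q$ buckets that include those of its terms, without looking at other terms, and let $i$ be the resulting segment. It retains every query term, and retains each other term with probability $Q/N\le6m^{-1/Q}$. So $\mu_i=\mu(q,d_1^{(i)},d_2^{(i)})$ is always at least $\mu(q,d_1,d_2)$, and

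$$\mathbb E\,\mu_i^{-2}\le\mu_0^{-2}+6m^{-1/Q}\mu(q,d_1,d_2)^{-2},$$

where $\mu_0$ is the margin after restricting both documents to the query terms.

#### 2.1.1 Application to Boolean inner product

Fix integers $L\ge Q\ge1$. From now on, queries are all sets of between $1$ and $Q$ terms, and documents are all sets of at most $L$ terms. We identify sets with their indicator vectors. The margin of an encoder, of either kind, is its minimum over all triples. Put

$$s=Q+6Lm^{-1/Q},\qquad \Gamma=\min\left\{\frac1Q,\ \frac{m^{1/(2Q)}}{\sqrt{QL}}\right\}.$$

**Corollary 1.** *For every vocabulary size, the encoder of Lemma 1 has normalized margin at least $\Gamma/4$. After rescaling, it has score margin at least $\Gamma/3$. After a Gaussian or Rademacher projection to dimension $k>24Qs\ln(4m/\beta)$, it misorders any given triple with probability at most $\beta$.*

This is proved in §A.2. The single-vector guarantee of Luan et al. uses dimension $24QL\ln(4/\beta)$, so $s$ acts as an effective document length.

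### 2.2 Bounds on arbitrary encoders

A general encoder can use features of term combinations, query-dependent thresholds, and document vectors of very different lengths. These freedoms are worth at most a constant factor. Let $\mu^*$ and $\gamma^*$ be the suprema of the normalized margin and the score margin over $m$-vector encoders.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $m\ge1$, all $L\ge Q\ge1$, and all $v\ge v_0(m,Q,L)$,*

$$\Gamma/4\le\mu^*\le C\,\Gamma .$$

The proof, in §A.4, starts from the fact that one vector of a document must serve a $1/m$ fraction of the queries contained in it. If that family is too large, fixing some query terms leaves a subfamily whose other terms are well dispersed. A Fourier argument shows that one vector cannot respond strongly to each of those terms.

Theorem 1 settles the best guarantee that is independent of the vocabulary size, as the guarantees of Luan et al. are. However, $v_0$ comes from Ramsey theory and is very large. For the score margin, a different argument works with a small vocabulary.

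**Theorem 2.** *For all $m\ge1$, all $L\ge Q\ge1$, and all $v\ge L^2/Q$,*

$$\Gamma/3\le\gamma^*\le211\,\Gamma .$$

The proof, in §A.5, replaces each document vector by a short description. If the vector served too many queries, that description would reveal too many terms of a random document.

**The number of vectors.** By Theorem 2, the least $m$ that supports a score margin $\gamma\le1/(3Q)$ satisfies

$$\left(\gamma^2QL/211^2\right)^Q\le m\le\left\lceil(9\gamma^2QL)^Q\right\rceil .$$

Improving on the best single-vector margin by a large factor $\lambda$ therefore takes $(\Theta(\lambda^2))^Q$ vectors. For one-term queries the cost is quadratic in $\lambda$. In general it is exponential in the query length.

### 2.3 Encoding size

A small margin does not by itself force a long encoding, so we also bound the length directly.

**Proposition 1.** *Let $v\ge2L$. If an $m$-vector encoder orders every triple correctly and its document vectors come from a set of size $2^b$, then*

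$$b\ge Lm^{-1/Q}\log_2(v/L).$$

*Conversely, some $m$-vector encoder orders every triple correctly in dimension $O(Q^2s\log v)$, with $O(\log v)$ bits per document coordinate.*

See §A.6 for the proof. For $m\le(L/Q)^Q$, the number of bits per vector is thus $Lm^{-1/Q}$, up to a factor $O(Q^2\log^2v)$. Individual vectors shrink as $m$ grows, while storing all $m$ at this length takes at least $Lm^{1-1/Q}$ bits.

## 3 Multi-Vector Queries

Late-interaction models encode a query as vectors $f_1(q),\dots,f_n(q)$ and use the score

$$\psi(q,d)=\frac1n\sum_{a=1}^n\max_j\langle f_a(q),g_j(d)\rangle .$$

Let $\gamma_n^*$ be the optimal score margin when all vectors have norm at most one. Splitting the query into $n$ groups leaves at most $r=\lceil Q/n\rceil$ terms per vector. The next theorem shows that this gives the best exponent of $m$, including the rounding.

**Theorem 3.** *Let $m\ge1$ and $1\le n\le Q\le L$, and put $\Gamma_n=\min\{1/Q,\ m^{1/(2r)}/\sqrt{QL}\}$. For all $v\ge v_0(n,m,Q,L)$,*

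$$\frac{\Gamma_n}{4\sqrt n}\le\gamma_n^*\le26n^2\,\Gamma_n .$$

The proof is given in §A.7. For four-term queries on long documents, the gains from one, two, three and four query vectors are of order $m^{1/8}$, $m^{1/4}$, $m^{1/4}$ and $m^{1/2}$. We do not determine the polynomial dependence on $n$.

## 4 Related work

The closest result is Theorem 1 of Luan et al. (2021), whose architecture and normalized margin we use. For single vectors, Weller et al. (2025) bound the dimension needed for a given margin. Bangachev et al. (2026) determine the optimal margin for sparse relevance patterns, and the dimension needed to attain it. With queries and documents exchanged, their margin bound corresponds to our case $m=Q=1$.

Jayaram (2026) and Jayaram et al. (2026) show that approximating multi-vector scores by single vectors requires high dimension. Agarwal et al. (2026) prove an exponential separation for rankings. Killingback et al. (2026) show that late interaction can reproduce non-negative sparse inner products in space linear in the sparsity. Those results establish what multiple vectors can express. Our converse bounds limit the multi-vector encoders themselves, at every budget $m$.

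The proofs draw on several known ideas. Taking unions of buckets is a standard covering-design construction (Gordon et al., 1995), and Jayaram et al. (2026) also index document vectors by tuples of coordinates. Restricting to a spread subfamily follows Göös et al. (2016) and Alweiss et al. (2021); we let the spread parameter depend on the number of free coordinates. Lemma 3 adapts the spectral calculation for pattern matrices (Sherstov, 2011), which also underlie the separations above. Theorem 2 uses the perceptron bound (Novikoff, 1962) as a compression scheme in the sense of Littlestone and Warmuth (1986).

## 5 Conclusion

Multiple document vectors improve the margin without any alignment between queries and segments. The best worst-case gain is of order $m^{1/(2Q)}$, until the margin reaches order $1/Q$, and a simple segmentation achieves it. It remains open whether Theorems 1 and 3 hold for vocabularies of polynomial size, and how much more can be gained on natural query distributions.

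## A Proofs

### A.1 Lemma 1

*Proof.* Let $N=\max\{Q,\lfloor Qm^{1/Q}/e\rfloor\}$. Either $N=Q$ or $(eN/Q)^Q\le m$, so $\binom NQ\le m$. Also $N\ge Qm^{1/Q}/(2e)$, so $Q/N\le6m^{-1/Q}$.

Sort the entries of $d$ in decreasing order and deal them cyclically into $N$ buckets. After the first round, the square of each entry is at most the mean square of the preceding round. So the squared norm of a bucket is at most the square of its first entry plus $\|d\|^2/N$.

Take the unions of $Q$ buckets as segments, repeating some if necessary to obtain $m$. Each has squared norm at most $H(d)+(Q/N)\|d\|^2\le\sigma(d)^2$. The terms of $q$ occupy at most $Q$ buckets, so some segment scores $\langle q,d\rangle$. By non-negativity, none scores more.

For (1), choose $i$ with $\langle q,d_1^{(i)}\rangle=\langle q,d_1\rangle$. For every $j$ we have $\langle q,d_1^{(i)}-d_2^{(j)}\rangle\ge\langle q,d_1-d_2\rangle$. Non-negativity also gives $\|d_1^{(i)}-d_2^{(j)}\|^2\le\sigma(d_1)^2+\sigma(d_2)^2$. ∎

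### A.2 Corollary 1

*Proof.* We have $\sigma(d)^2\le s$, $\|q\|^2\le Q$ and $Qs\le7/\Gamma^2$. Distinct Boolean scores differ by at least one, so (1) is at least $(2Qs)^{-1/2}\ge\Gamma/4$. Dividing queries by $\sqrt Q$ and segments by $\sqrt s$ gives score margin at least $(Qs)^{-1/2}\ge\Gamma/3$.

By Corollary 1 of Luan et al. (2021), a comparison with normalized margin $\epsilon$ fails under projection with probability at most $\beta'$ when $k>12\epsilon^{-2}\ln(4/\beta')$. Apply this with $\beta'=\beta/m$ to the chosen segment of $d_1$ and each segment of $d_2$, and take a union bound. ∎

### A.3 Auxiliary lemmas

A random subset $X$ of a finite set $\Omega$ is **$B$-spread** if $\Pr(S\subseteq X)\le B^{-|S|}$ for all $S\subseteq\Omega$.

**Lemma 2.** *Let $K>0$, and let $R$ be a finite set of $r$-tuples with $|R|>(e^2K/r^2)^r$. There are a set $U\subseteq[r]$ of size $u\ge1$ and a nonempty $R'\subseteq R$, whose members agree outside $U$, such that $\{(i,x_i):i\in U\}$ is $(K/u^2)$-spread for uniform $x\in R'$.*

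*Proof.* Put $\Phi(u)=\prod_{t=1}^uK/t^2$, with $\Phi(0)=1$. Since $r!\ge(r/e)^r$, we have $|R|>\Phi(r)$. A *$U$-fiber* consists of the members of $R$ with prescribed values outside $U$. Choose a smallest $U$ having a fiber $R'$ with $|R'|>\Phi(|U|)$. The set $[r]$ qualifies and the empty set does not.

Prescribing $t\ge1$ coordinates in $U$ leaves at most $\Phi(u-t)$ members of $R'$, by minimality. Their proportion is at most $\Phi(u-t)/\Phi(u)\le(u^2/K)^t$. ∎

For the next two lemmas, $X$ is a $B$-spread random subset of $\Omega$ with exactly $u\ge1$ elements, and $z\in\{\pm1\}^\Omega$ is uniform and independent of $X$. We draw $y=(X,w)$, with $w\in\{\pm1\}^X$, in three ways:

- In experiment $+$, $w=z|_X$.
- In experiment $-$, $w$ is $z|_X$ with one uniformly chosen sign flipped.
- In experiment $0$, $w$ is uniform and independent of $z$.

The law of $y$ is the same in all three. Write $\mathbb E_+,\mathbb E_-,\mathbb E_0$ for the expectations.

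**Lemma 3.** *Let $B\ge4$ and $M=\langle\phi(y),\chi(z)\rangle$, where $\phi$ and $\chi$ take values in a Euclidean unit ball. Then*

$$|\mathbb E_+M-\mathbb E_0M|\le\frac1{\sqrt B},\qquad|\mathbb E_+M-\mathbb E_-M|\le\frac2{u\sqrt B}.$$

*Proof.* Expand $\phi(X,w)=\sum_{S\subseteq X}\hat\phi_X(S)w^S$, where $w^S=\prod_{i\in S}w_i$. Set $\hat\phi_X(S)=0$ for $S\not\subseteq X$. Each difference has the form $\mathbb E_z\langle\Delta(z),\chi(z)\rangle$ with

$$\Delta(z)=\sum_{S\ne\emptyset}\lambda_S\,\mathbb E_X[\hat\phi_X(S)]\,z^S .$$

For the first difference, $\lambda_S=1$. For the second, $\lambda_S=2|S|/u$, since the flip changes the sign of $w^S$ with probability $|S|/u$. By Cauchy–Schwarz,

$$\|\mathbb E_X\hat\phi_X(S)\|^2\le\Pr(S\subseteq X)\ \mathbb E_X\|\hat\phi_X(S)\|^2 .$$

Parseval's identity gives $\sum_S\|\hat\phi_X(S)\|^2\le1$, and hence $\mathbb E\|\Delta\|^2\le\max_{S\ne\emptyset}\lambda_S^2B^{-|S|}$. Both bounds follow, since $t^2B^{-t}\le1/B$ for integers $t\ge1$ when $B\ge4$. ∎

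The normalized margin places no bound on vector lengths. The next lemma reweights the vectors so that Lemma 3 still applies.

**Lemma 4.** *Let $B\ge2^{14}$. Let $f$ and $h$ be vector-valued functions of one of the variables $y,z$, with $\|f\|=1$, and let $g$ be a vector-valued function of the other. Suppose that*

$$\langle f,g-h\rangle\ge\epsilon\|g-h\|>0$$

*in every outcome of experiment $+$, and that $\langle f,g-h\rangle\le0$ in every outcome of experiment $-$. Then $\epsilon\le512/(u\sqrt B)$.*

*Proof.* Add a small positive multiple of $f$ to $h$. There are finitely many outcomes, so both hypotheses now hold strictly with $\epsilon/2$ in place of $\epsilon$. After a further small perturbation, we may assume that $g$ and $h$ are injective. Neither then takes any value with probability $1/2$ or more: each $y$ has probability at most $1/(2B)$, and spreadness forces $|\Omega|\ge uB\ge2$.

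Consider the closed balls that contain $h$ with probability at least $1/2$, together with those that contain $g$ with probability at least $1/2$. Choose one of least radius. It exists because the supports are finite, and its radius is positive. Translate and rescale $g$ and $h$ together so that it becomes the unit ball. This preserves the hypotheses. By minimality and finiteness, every open ball of radius one has probability less than $1/2$ under each of the two laws.

Define weights

$$(\alpha,\omega)=\begin{cases}\big(\mathbf 1[\|h\|\le1],\ 1/\max\{1,\|g\|\}\big)&\text{if the ball was chosen for }h,\\[2pt] \big(1/\max\{1,\|h\|\},\ \mathbf 1[\|g\|\le1]\big)&\text{if it was chosen for }g.\end{cases}$$

The numbers $\alpha$, $\omega$, $\alpha\|h\|$ and $\omega\|g\|$ all lie in $[0,1]$. Put $D=\alpha\omega\|g-h\|$, so that $0\le D\le2$.

In experiment $0$, the points $g$ and $h$ are independent. With probability at least $1/4$, the point for which the ball was chosen lies in it, and the other point is at some distance $\rho\ge1$ from that point. The other point then has norm at most $2\rho$, so $D\ge1/2$. Hence $\mathbb E_0D^2\ge1/16$. Now expand

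$$D^2=\alpha^2\cdot\omega^2\|g\|^2-2\langle\alpha^2h,\omega^2g\rangle+\alpha^2\|h\|^2\cdot\omega^2 .$$

Applying Lemma 3 to each term gives $\mathbb E_+D^2\ge1/16-4/\sqrt B\ge1/32$. Since $D\le2$, we get $\mathbb E_+D\ge1/64$.

Finally, let

$$M=\alpha\omega\langle f,g-h\rangle=\langle\alpha f,\omega g\rangle-\langle f,\alpha h\rangle\cdot\omega .$$

The hypotheses give $\mathbb E_+M\ge(\epsilon/2)\,\mathbb E_+D\ge\epsilon/128$ and $\mathbb E_-M\le0$. Applying Lemma 3 to the two terms gives $\epsilon/128\le4/(u\sqrt B)$. ∎

We also use the following consequence of the theorem of Erdős (1964).

**Box theorem.** *For all positive integers $t,c$ there is an $N$ such that every coloring of $[N]^t$ with $c$ colors is constant on some $A_1\times\dots\times A_t$ with every $|A_i|=2$.*

In what follows, $\ell=\lfloor L/Q\rfloor\ge L/(2Q)$. For any $K>0$, rearranging gives

$$\ell^Q\le m\left(\frac{e^2K}{Q^2}\right)^Q\quad\Longrightarrow\quad\frac1{\sqrt K}\le\sqrt2\,e\,\frac{m^{1/(2Q)}}{\sqrt{QL}}. \tag{2}$$

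### A.4 Theorem 1

*Proof.* Corollary 1 gives the lower bound. For the upper bound, take an encoder with normalized margin $\epsilon>0$, and rescale each $f(q)$ to unit length.

For a $Q$-term query $q$ and $t\in[Q]$, consider all vectors of all documents that share fewer than $t$ terms with $q$. Let $h_t(q)$ be one with the largest inner product with $f(q)$. By this choice,

$$\langle q,d\rangle<t\ \Longrightarrow\ \langle f(q),g_j(d)-h_t(q)\rangle\le0\quad\text{for all }j. \tag{3}$$

Applying Definition 2.1 against the document that supplied $h_t(q)$ gives

$$\langle q,d\rangle\ge t\ \Longrightarrow\ \langle f(q),g_j(d)-h_t(q)\rangle\ge\epsilon\|g_j(d)-h_t(q)\|>0\quad\text{for some }j. \tag{4}$$

**Step 1: $\epsilon\le2^{17}/Q$.** Since $\epsilon\le1$, we may assume $Q\ge2^{14}$. Let $t=\lfloor Q/2^{14}\rfloor\ge Q/2^{15}$. Take $Q$ disjoint pools of $N$ terms. Each $z\in[N]^Q$ specifies a query $q(z)$ with one term per pool. For each $t$-element set $X\subseteq[Q]$, the terms specified by $z|_X$ form a document. Let $j(X,z)$ be an index satisfying (4) for that document and $q(z)$.

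Color $z$ by the map $X\mapsto j(X,z)$. For large $N$, the box theorem leaves two terms per pool, which we label $\pm1$, on which $j(X,z)=j(X)$ does not depend on $z$.

A uniform $t$-element set $X$ is $2^{14}$-spread, since $\Pr(S\subseteq X)\le(t/Q)^{|S|}$. Let $g(X,w)$ be vector $j(X)$ of the document specified by $(X,w)$, and let $f=f(q(z))$ and $h=h_t(q(z))$. The overlap is $t$ in experiment $+$ and $t-1$ in experiment $-$. By (3), (4) and Lemma 4, $\epsilon\le4/t\le2^{17}/Q$.

**Step 2: the dependence on $m$.** Take disjoint pools of $N$ terms, one for each cell of $[Q]\times[\ell]$. A choice $z$ of one term per cell is a document $d(z)$ with $Q\ell\le L$ terms. For $x\in[\ell]^Q$, let $q(x,z)$ consist of its terms in the cells $(i,x_i)$. Let $j(x,z)$ satisfy (4) for $q(x,z)$ and $d(z)$ with $t=Q$.

Color $z$ by the map $x\mapsto j(x,z)$. By the box theorem, we may restrict to $z\in\{\pm1\}^{[Q]\times[\ell]}$ with $j(x,z)=j(x)$. Some index $j$ is used on a set $R\subseteq[\ell]^Q$ with $|R|\ge\ell^Q/m$.

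Put $K=2^{48}/\epsilon^2$, and suppose $|R|>(e^2K/Q^2)^Q$. Lemma 2 gives $U$, $R'$ and a $B$-spread set $X\subseteq\Omega=U\times[\ell]$, where $B=K/u^2\ge2^{14}$ by Step 1. Fix the signs outside $\Omega$.

A pair $y=(X,w)$ now specifies a query. Its terms in the cells of $X$ are given by $w$, and its other terms are the fixed ones common to all of $R'$. Evaluate $f$ and $h=h_Q$ at this query, and let $g=g_j(d(z))$. The document contains the query in experiment $+$ and misses one of its terms in experiment $-$. By (3), (4) and Lemma 4, $\epsilon\le512/\sqrt K<\epsilon$, a contradiction.

So $\ell^Q/m\le(e^2K/Q^2)^Q$, and (2) gives $\epsilon\le2^{26}m^{1/(2Q)}/\sqrt{QL}$. With Step 1, this proves the theorem for $C=2^{26}$. The number of terms used depends only on $m,Q,L$. ∎

### A.5 Theorem 2

*Proof.* Corollary 1 gives the lower bound. Take an encoder with score margin $\gamma>0$. The subsets of a $Q$-term query are documents with every overlap from $0$ to $Q$. Chaining through them shows that an overlap difference of $t\ge1$ forces a score difference of at least $t\gamma$. Scores lie in $[-1,1]$, so

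$$\gamma\le2/Q. \tag{5}$$

If $\ell<256$, then $2/Q\le32/\sqrt{QL}$ and we are done. Assume $\ell\ge256$, and put $K=3000/\gamma^2$.

Take $Q$ disjoint *fields* of $\ell^2$ terms each, which is possible because $Q\ell^2\le v$. We use queries $x$ with one term per field. For $u\in[Q]$, let $\theta_u(x)$ be the highest score of a document that misses at least $u/2$ terms of $x$. Chaining gives

$$x\subseteq d\ \Longrightarrow\ \psi(x,d)\ge\theta_u(x)+u\gamma/2. \tag{6}$$

**Step 1: short descriptions.** A *subcube* $F$ is the set of queries obtained by fixing the terms in some fields and leaving $u\ge1$ fields free. Put $\eta=u\gamma/5$.

Given $g$ in the unit ball, start from $\tilde g=0$. While some $x\in F$ has $|\langle f(x),g-\tilde g\rangle|>\eta$, add $\pm\eta f(x)$ to $\tilde g$, with the sign of that inner product. Each update decreases $\|g-\tilde g\|^2$ by more than $\eta^2$, so there are at most $\eta^{-2}$ updates. At the end,

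$$|\langle f(x),g-\tilde g\rangle|\le\eta\quad\text{for all }x\in F. \tag{7}$$

Since $|F|=\ell^{2u}$, the number of possible outputs $\tilde g$ is at most

$$(2\ell^{2u}+1)^{1/\eta^2}\le\ell^{75/(u\gamma^2)}.$$

For each possible output, define

$$T(F,\tilde g)=\{x\in F:\langle f(x),\tilde g\rangle>\theta_u(x)+\eta\}.$$

**Step 2: a document that no description predicts.** Put $P=\lceil K/(4u^2)\rceil$. Call a sequence of $P$ queries in $F$ *fresh* if each has at least $3u/4$ terms in free fields that occur in no earlier member. Call these its new terms. For every $T(F,\tilde g)$ that contains a fresh sequence, fix one.

Draw $d$ by choosing a uniform $\ell$-element subset of each field, independently. Any $t$ given distinct terms all lie in $d$ with probability at most $\ell^{-t}$.

Say that a fixed sequence *predicts* $d$ if $d$ misses fewer than $u/2$ terms of each member. In that event, $d$ contains at least $u/4$ new terms of each member. There are at most $2^u$ choices of these terms per member, so the event has probability at most

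$$(2^u\ell^{-u/4})^P\le\ell^{-uP/8}\le\ell^{-K/(32u)}\le\ell^{-93/(u\gamma^2)}.$$

Summing over $\tilde g$ gives at most $\ell^{-18/(u\gamma^2)}$. This is at most $\ell^{-4Q}$, because (5) gives $1/(u\gamma^2)\ge Q/4$. There are at most $(\ell^2+1)^Q\le\ell^{3Q}$ subcubes. Hence some $d$ is predicted by none of the fixed sequences. Fix such a $d$.

**Step 3: each vector serves few queries.** For a vector $g$ of $d$, let $R$ be the set of queries $x\subseteq d$ with $\langle f(x),g\rangle=\psi(x,d)$. Suppose $|R|>(e^2K/Q^2)^Q$. Lemma 2 gives $R'\subseteq R$ inside a subcube $F$ with $u$ free fields, such that each term of a free field occurs in at most a $u^2/K$ fraction of $R'$.

We can build a fresh sequence in $R'$ greedily. Suppose $t\le P-1<K/(4u^2)$ queries have been chosen. They use at most $tu$ terms of free fields. A uniform member of $R'$ repeats at most $tu\cdot u^2/K<u/4$ of these in expectation, so some member extends the sequence.

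Let $\tilde g$ be the output of Step 1 for $g$ and $F$. By (6) and (7), every $x\in R'$ satisfies

$$\langle f(x),\tilde g\rangle\ge\theta_u(x)+u\gamma/2-\eta>\theta_u(x)+\eta .$$

Thus $R'\subseteq T(F,\tilde g)$, so a fresh sequence was fixed for this set. By (7), each member $x$ of that sequence has $\psi(x,d)\ge\langle f(x),g\rangle>\theta_u(x)$. By the definition of $\theta_u$, the sequence predicts $d$, a contradiction.

The $m$ sets $R$ cover the $\ell^Q$ queries $x\subseteq d$, so $\ell^Q\le m(e^2K/Q^2)^Q$. By (2), $\gamma\le\sqrt{6000}\,e\,m^{1/(2Q)}/\sqrt{QL}$. Since $\sqrt{6000}\,e<211$, this and (5) complete the proof. ∎

### A.6 Proposition 1

*Proof.* For a $Q$-term query $q$, let $\theta(q)$ be the highest score of a document not containing it. For a vector $g$, let $W(g)$ be the union of the $Q$-term queries with $\langle f(q),g\rangle>\theta(q)$. Any document that uses $g$ contains $W(g)$.

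Let $d$ have $L$ terms. Since the ranking is correct, each $Q$-element subset of $d$ lies in some $W(g_j(d))$. One of these sets $W$ therefore satisfies

$$\frac1m\le\binom{|W|}Q\Big/\binom LQ\le\left(\frac{|W|}L\right)^Q,$$

so $|W|\ge Lm^{-1/Q}$. A uniform $L$-term document contains a given $W$ with probability at most $(L/v)^{|W|}$. There are at most $2^b$ sets $W(g)$, so $1\le2^b(L/v)^{Lm^{-1/Q}}$. This is the lower bound.

For the converse we use the theorem of Garnaev and Gluskin (1984). For an absolute constant $C_0$ and every $k\in[v]$, there is a $k$-dimensional subspace $E\subseteq\mathbb R^v$ such that every $x\in\mathbb R^v$ has some $x'\in E$ with

$$\|x-x'\|_\infty\le C_0\|x\|\sqrt{\ln(ev/k)/k}.$$

The segments of Lemma 1 have norm at most $\sqrt s$. With $k=O(Q^2s\log v)$, or $E=\mathbb R^v$ if that is smaller, each is within $1/(8Q)$ of a point of $E$ in every coordinate.

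Encode segments by these points, and queries by orthogonal projection onto $E$. In an orthonormal basis of $E$, round the document coordinates to multiples of $1/(4v)$. They have magnitude $O(\sqrt v)$, so $O(\log v)$ bits suffice. Approximation and rounding each change a score by at most $1/8$, which preserves the order of distinct integer scores. ∎

### A.7 Theorem 3

*Proof.* **Lower bound.** Split the query into $n$ groups of at most $r$ terms, allowing empty groups. Apply Lemma 1 with $r$ in place of $Q$, so that segments have squared norm at most $s_r=r+6Lm^{-1/r}$. Divide the groups by $\sqrt r$ and the segments by $\sqrt{s_r}$. The score is then exactly $\langle q,d\rangle/(n\sqrt{rs_r})$. Since $nr\le2Q$,

$$n^2rs_r\le4Q^2+12nQLm^{-1/r}\le16n/\Gamma_n^2 .$$

**Upper bound.** Take an encoder with score margin $\gamma>0$. Chaining again gives (5). Use the pools, documents and queries from Step 2 of §A.4. Let $j(a,x,z)$ maximize $\langle f_a(q(x,z)),g_j(d(z))\rangle$ over $j$. By the box theorem, we may assume that $z\in\{\pm1\}^{[Q]\times[\ell]}$ and $j(a,x,z)=j(a,x)$.

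Given $x$ and $i\in[Q]$, let $z'$ be $z$ with the sign at $(i,x_i)$ flipped, and define

$$\delta_{a,i}(x)=\mathbb E_z\big\langle f_a(q(x,z))-f_a(q(x,z')),\ g_{j(a,x)}(d(z))\big\rangle .$$

The indices $j(a,x)$ attain the maxima in $\psi(q(x,z),d(z))$, and they give a lower bound on $\psi(q(x,z'),d(z))$. Also, $(z,z')$ and $(z',z)$ have the same law. Therefore

$$\begin{aligned}\frac1n\sum_a\delta_{a,i}(x)&\ge\mathbb E_z\big[\psi(q(x,z),d(z))-\psi(q(x,z'),d(z))\big]\\&=\mathbb E_z\big[\psi(q(x,z),d(z))-\psi(q(x,z),d(z'))\big]\ \ge\ \gamma .\end{aligned}$$

So for each $x$ and $i$, some $a$ has $\delta_{a,i}(x)\ge\gamma$. By pigeonhole, for each $x$ a single $a$ works for all $i$ in some set $V\subseteq[Q]$ of size $r$. Label $x$ by $(a,j(a,x),V)$. Choose the most common label $(a,j,V)$, and then the most common values of $x$ outside $V$. This leaves a set $R$, viewed as a set of $r$-tuples indexed by $V$, with

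$$|R|\ge\frac{\ell^r}{nm\binom Qr}.$$

Put $K=16/\gamma^2$, and suppose $|R|>(e^2K/r^2)^r$. Lemma 2 gives $U\subseteq V$ and $R'$ with spread parameter $B=K/u^2$, and $B\ge4$ by (5). The mean of $\delta_{a,i}(x)$ over $x\in R'$ and $i\in U$ is at least $\gamma$. This mean is also the average, over the signs outside $U\times[\ell]$, of $\mathbb E_+M-\mathbb E_-M$ for $M=\langle f_a,g_j\rangle$. Lemma 3 bounds it by $2/(u\sqrt B)=\gamma/2$, a contradiction.

Hence $|R|\le(e^2K/r^2)^r$. Using $\binom Qr\le(eQ/r)^r$ and $Q/r\le n$,

$$\frac L{2Q}\le\ell\le(nm)^{1/r}\cdot\frac{eQ}r\cdot\frac{16e^2}{\gamma^2r^2}\le\frac{16e^3n^4m^{1/r}}{\gamma^2Q^2}.$$

Since $\sqrt{32e^3}<26$, we obtain $\gamma\le26n^2m^{1/(2r)}/\sqrt{QL}$. Together with (5), this proves the theorem. ∎
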